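# Tracking a Nested Belief Indefinitely Takes a Tower of Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactive POMDPs (I-POMDPs) give an agent beliefs about another agent's beliefs, nested to some level $l$. The interactive particle filter (I-PF) approximates them with $N$ particles per belief at each level. We ask how large $N$ must be if the filter is to remain accurate for as long as it runs. We consider the setting most favorable to sampling, in which every transition, observation and action has probability bounded away from zero, and choices vary smoothly with beliefs. We prove that nested beliefs then forget their priors exponentially fast, and we obtain an error bound for the I-PF that is uniform in time at every level. The resulting $N$ is a tower of exponentials of height $l+O(1)$. We then show that the tower is necessary. In one fixed problem with four states and myopic agents, each level of nesting exponentiates the time for which a belief remembers. Unless $N$ exceeds a tower of height $l$, the I-PF can fail within $5N$ steps.

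## 1. Introduction

Finitely nested I-POMDPs (Gmytrasiewicz & Doshi, 2005) describe an agent that predicts another agent by maintaining a distribution over its beliefs. Those beliefs may in turn concern the first agent's beliefs, and so on down to level 0. Doshi and Gmytrasiewicz (2009) introduced the I-PF to approximate the update of such a hierarchy. Each of its particles contains a particle filter for the level below. They bounded the error of finite horizon planning at level 1, and examined the accuracy of the filter over three successive updates.

The cost of nesting that they identified is the $N^l$ particles in the resulting tree. This count treats $N$ as given. An agent, however, keeps filtering for as long as it acts, and makes a new sampling error at every step. In a single agent setting with noisy transitions and observations, this does little harm. The exact filter forgets old errors, and a modest $N$ serves forever. We ask whether some $N$ serves forever for a nested belief, and how it depends on $l$.

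The single agent theory does not answer this. An interactive state contains the other agent's belief, which can be a distinct function of each of its histories. Thus the usual mixing condition fails for interactive states, however noisy the physical state may be.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=e^{\mathrm{tow}(k)}$. Let $N^*(l)$ be the least $N$ that keeps the expected error in predicting the state and the other's action at most $1/20$ at all times. In this article, we show that

$$N^*(l)\le \mathrm{tow}(l+C)\ \text{ in every noisy I-POMDP},\qquad N^*(l)>\mathrm{tow}(l)\ \text{ in one fixed noisy I-POMDP}.$$

Here $C$ does not depend on $l$. The lower bound persists even if all lower levels are filtered exactly. A slightly shorter tower is needed on every observation sequence, so rare observations are not its cause.

The mechanism is as follows. An agent whose belief moves by about $\delta$ per observation, and who hears an echo of its own actions, settles on an opinion. It wavers with probability at most $e^{-c/\delta}$. A second agent that can hear it only when it wavers therefore has a belief that moves by at most $e^{-c/\delta}$ per observation. The second agent now plays the role of the first.

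Section 2 discusses earlier work and Section 3 gives the definitions. Section 4 proves the upper bound. We describe the example in Section 5, analyze its exact beliefs in Section 6, and derive the lower bounds for the I-PF in Section 7. Section 8 discusses the scope of the results.

## 2. Related Work

The basic convergence bounds for particle filters have constants that grow with time (Crisan & Doucet, 2002). Del Moral and Guionnet (2001) obtained bounds uniform in time by combining local sampling errors with forgetting of the exact filter, and we use their decomposition. Under strong mixing, the number of particles needed is polynomial in the mixing constants (Del Moral, 2004). Karjalainen, Lee, Singh, and Vihola (2023) study how fast the particle system itself forgets. Our Proposition 7 adapts an elementary minorization bound that they recall.

The closest result for nested filters is that of Crisan and Míguez (2017). They prove uniform convergence for two layers of filters used in parameter estimation, assuming that the outer filter is stable. Singh (2026) proves convergence of a particle filter that tracks an adversary's filter, with constants that depend on time. Recent work on partially observable games also takes filter stability as an assumption (Jordan & Kamgarpour, 2026; Sang & Maheshwari, 2026). We derive stability from conditions on the frames, at every level, and determine how it degrades with nesting. The coupling we use for this is due to Bressaud, Fernández, and Galves (1999).

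Towers appear in the logic of knowledge, as the size of the structures that van der Meyden (1998) uses to update nested knowledge. Those structures record which states are possible, and they carry no information when all probabilities are positive. Two ingredients of our example are familiar. Self-reinforcing beliefs arise in misspecified learning (Esponda, Pouzo, & Yamamoto, 2021), and Bramson and Kalikow (1993) use feedback from long windows to make a process retain a bit. The new step is that Bayesian updating in a fixed frame turns one such time scale into an exponentially longer one, and can do so repeatedly.

## 3. Background: Finitely Nested I-POMDPs and the I-PF

### 3.1 Belief Update

There are two agents, and finite sets of states, actions and observations. The frame at each level $k$ is known, and adjacent levels belong to different agents. The frame has transition function $T_k(s'|s,a,c)$ and observation function $O_k(o|s',a,c)$, where $a$ is the agent's own action and $c$ is the other's. The belief spaces are $B_0=\Delta(S)$ and $B_k=\Delta(S\times B_{k-1})$. An agent with belief $b\in B_k$ draws its action from $\pi_k(\cdot|b)$.

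A *step* is a pair $x=(a,o)$, and a *word* $w$ is a finite sequence of steps. We write $bw$ for the belief obtained by updating $b$ along $w$. At level 0 this is the POMDP update, with the other's action averaged out. For $k\ge1$, draw

$$(s,b')\sim b,\quad c\sim\pi_{k-1}(\cdot|b'),\quad s'\sim T_k(\cdot|s,a,c),\quad u\sim O_{k-1}(\cdot|s',c,a).$$

Then $bx$ is the law of $(s',\,b'(c,u))$, weighted by $O_k(o|s',a,c)$ and normalized.

The *prediction* $q(b)$ is the joint law of $(s,c)$ above. At level 0 we set $q(b)=b$. We write $\|\cdot\|$ for total variation distance.

### 3.2 Interactive Particle Filter

The I-PF starts by drawing $N$ particles from the prior, and recursively replaces the belief inside each by a sample set. Level 0 beliefs are kept exact.

To process a step, it samples $c$ and $s'$ for each particle. For each observation $u$ of the other agent, it updates the inner belief recursively and gives the result the weight $O_{k-1}(u|s',c,a)\,O_k(o|s',a,c)$. It then resamples $N$ particles independently according to these weights. A sample set is itself a nested belief with finite support, and we apply $\pi_k$ and $q$ to it as such.

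Fix a prior $b\in B_l$ and steps $x_1,x_2,\dots$, and let $\tilde b_t$ be the sample set at time $t$. The *error* at time $t$ is

$$\mathbb E\,\|q(\tilde b_t)-q(bx_1\cdots x_t)\|.$$

For $l\ge1$, $N^*(l)$ is the least $N$ for which the error is at most $1/20$ for all priors, step sequences and times.

### 3.3 Noisy I-POMDPs

**Definition 1.** *An I-POMDP is* noisy *if there are constants $\eta\in(0,1/2]$, $\beta\ge1$ and $H\ge1$ such that, at every level:*

1. *All values of $T_k$, $O_k$ and $\pi_k$ are at least $\eta$.*
2. *$\|\pi_k(\cdot|b)-\pi_k(\cdot|b')\|\le\beta\max_{|w|<H}\|q(bw)-q(b'w)\|$ for all $b,b'\in B_k$.*

When rewards depend on the state and joint action, both the expected reward and the law of the next observation are linear in the prediction. Action values with a look ahead of $H$ steps are therefore Lipschitz in the predictions that appear in the second condition. Hence agents that apply a logit rule (McKelvey & Palfrey, 1995) to these values at each step satisfy both requirements on $\pi_k$.

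Some condition on choices is needed, because exact maximizers can store information permanently in their own actions.

**Proposition 1.** *With exactly maximizing agents, $N^*(1)$ can be infinite even when all transition and observation probabilities are positive.*

*Proof.* Take two states and a single observation. The level 0 agent is myopic and is paid for naming the current state. The next state is the one it named with probability $0.9$. If it gives probability $0.9$ to a state, it names that state and keeps the same belief forever. Let the level 1 prior give equal weight to the two beliefs of this kind. Each action then has probability $1/2$ at all times. Resampling almost surely eliminates one of the two beliefs, after which the prediction is wrong by at least $1/2$. □

## 4. Convergence and Error Bounds

### 4.1 Forgetting

Define $\tau_0=8\beta/\eta$ and $\tau_{k+1}=\exp(\tau_k^4)$.

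**Proposition 2 (Forgetting).** *In a noisy I-POMDP, for all $b,b'\in B_k$ and all words $w$,*

$$\|q(bw)-q(b'w)\|\le 2e^{-|w|/\tau_k}.$$

*Proof.* At level 0, the states conditioned on $w$ form a Markov chain. Its kernels are proportional to $T(s'|s)\ell(s')$, where $\ell$ is the likelihood of the remaining observations. Each row dominates $\eta\,\ell/\sum\ell$, so the distance is at most $(1-\eta)^{|w|}$.

Assume the claim at level $k$, and write $\tau=\tau_k$. Fix a level $k+1$ word of length $n\ge1$. A hidden path consists of an initial interactive state followed by entries $(c_t,s_t,u_t)$, $1\le t\le n$. Given the initial interactive state, its posterior probability is proportional to

$$\prod_{t=1}^n\pi_k(c_t|b_{t-1})\,T_{k+1}(s_t|s_{t-1},a_t,c_t)\,O_k(u_t|s_t,c_t,a_t)\,O_{k+1}(o_t|s_t,a_t,c_t),$$

where $b_{t-1}$ is the other agent's belief along the path.

Suppose two partial paths of equal length agree in their last $r$ entries, and append the same entry to both. The logarithms of the two new factors differ by at most $(2\beta/\eta)e^{-r/\tau}$. For $r\ge1$ only the $\pi_k$ factor differs, and the bound follows from Definition 1 and the induction hypothesis. For $r=0$ the difference is at most $2\ln(1/\eta)$.

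Summing over a whole continuation gives at most $(4\beta\tau/\eta)e^{-r/\tau}$, and normalization at most doubles this. The conditional laws of the two continuations therefore have ratio at least $e^{-f_r}$, where $f_r=\tau^2e^{-r/\tau}$.

We couple the paths under the two priors using a counter that starts at 0. From value $r$, with probability $e^{-f_r}$ the paths receive the same entry and the counter moves to $r+1$. Otherwise the counter resets to 0. Let $L$ be the time of the first reset. Since $\sum_r f_r\le2\tau^3$,

$$\Pr(L=\infty)\ge e^{-2\tau^3},\qquad \Pr(L=r+1)\le f_r.$$

Put $\theta=e^{-2\tau^3}/(30\tau^4)$. Then

$$\mathbb E[e^{\theta L}-1;\,L<\infty]\le\theta\sum_{r\ge0}(r+1)e^{\theta(r+1)}f_r\le15\theta\tau^4,$$

so $\mathbb E[e^{\theta L};L<\infty]\le1-\tfrac12e^{-2\tau^3}$. The gaps between resets are independent copies of $L$. Applying Markov's inequality and summing over the number of resets, a reset occurs after time $n/2$ with probability at most $2e^{2\tau^3}e^{-\theta n/2}$.

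If none occurs, the paths agree in at least their last $n/2$ entries. The final states then coincide, and the laws of the other's next action differ by at most $2\beta e^{-n/(2\tau)}$. Hence the distance between the predictions is at most $\exp(3\tau^3-\theta n/2)$.

The distance is also at most 1, so we may raise this bound to the power $1/(5\tau^3)$. This gives $2\exp(-\theta n/(10\tau^3))$. Finally, $10\tau^3/\theta=300\tau^7e^{2\tau^3}\le e^{\tau^4}$, because $\tau\ge8$. □

### 4.2 A Bound That Is Uniform in Time

**Proposition 3 (Error Bound).** *In a noisy I-POMDP, for every $n\ge1$, the error of the level $l$ I-PF at every time is at most*

$$2e^{-n/\tau_l}+\frac{(n+1)\,l\,\tau_0^{\,6l(n+lH)}}{\sqrt N}.$$

*Consequently $N^*(l)\le\mathrm{tow}(l+C)$, where $C$ depends only on $\eta$, $\beta$ and $H$.*

*Proof.* Let $n_k=n+(l-k)H$, and for $b,b'\in B_k$ define

$$D_k(b,b')=\max_{|w|\le n_k}\|q(bw)-q(b'w)\|.$$

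Let $\varepsilon_k$ be the supremum of the expected $D_k$ error of a single operation. An operation is either the initial sampling of a belief, or one I-PF step compared with the exact update of its input. Thus $\varepsilon_0=0$.

For $k\geq1$ and $|w|\le n_k$, each coordinate of $q(bw)$ has the form $\int\phi\,db\,/\int\phi'\,db$. Here $\phi'\ge\eta^{n_0}$ is the probability of the observations in $w$, given its actions and the initial interactive state. The function $\phi$ is the probability of those observations together with a particular final pair $(s,c)$. Coupling the other agent's actions one at a time shows that both functions are $(n_0+1)\beta$-Lipschitz in the other's belief, with respect to $D_{k-1}$.

One I-PF step perturbs the integral of either function in three ways.

- With exact inner updates, the weighted average is a ratio of two means of $N$ independent variables in $[0,1]$. The ratio of their expectations is the exact value, and the denominator is at least $\eta$. The expected error is at most $1/(\eta\sqrt N)$.
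- The recursive calls leave the weights unchanged, and add at most $(n_0+1)\beta\varepsilon_{k-1}$.
- Resampling adds at most $1/(2\sqrt N)$.

The same total bounds the error of initial sampling. There are at most $2\eta^{-2n_0}$ words and $\eta^{-2}$ coordinates. Therefore

$$\varepsilon_k\le4\eta^{-3n_0-2}\Big((n_0+1)\beta\varepsilon_{k-1}+\frac2{\eta\sqrt N}\Big)\le\tau_0^{6n_0}\big(\varepsilon_{k-1}+N^{-1/2}\big),$$

and $\varepsilon_l\le l\,\tau_0^{6ln_0}N^{-1/2}$.

For $t\ge n$, replace the last $n$ steps of the I-PF by exact updates, one at a time. Each replacement changes the final prediction by at most $\varepsilon_l$ in expectation. Proposition 2 bounds the remaining error by $2e^{-n/\tau_l}$. For $t<n$, replace all the steps and the initial sampling.

Taking $n=\lceil5\tau_l\rceil$ gives $\ln N^*(l)=O(l\tau_l+l^2)$. The numbers $y_k=5\tau_k^4$ satisfy $y_{k+1}\le e^{y_k}$, so $\tau_l\le\mathrm{tow}(l+O(1))$. The last claim follows. □

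## 5. Example: The Echo Problem

In the echo problem, each agent tries to guess the sign of the other's action. It believes that the other mostly hears its own actions played back, while it overhears the other only faintly. Fix

$$p=10^{-6},\qquad\zeta=10^{-5},\qquad\kappa=10^{-12},$$

and a small constant $\sigma>0$, to be chosen in Section 6.3.

- The states are $\{-1,1\}^2$, with one coordinate belonging to each agent.
- An agent observes its own coordinate with probability $1-2p$, its negative with probability $p$, and the blank $0$ with probability $p$.
- The actions are $\pm0.1,\pm0.3,\pm0.5,\pm2$. The *sound* of an action is $h(\pm0.3)=\pm1$, $h(\pm2)=\mp1$, and $h=0$ otherwise.
- At every level $k\ge1$, the next state depends only on the other's action $c$. Given $c$, its coordinates are independent. The agent's own coordinate has mean $\kappa h(c)$, and the other's equals $\operatorname{sgn}c$ with probability $1-p$. The reward is $-(a-\operatorname{sgn}c)^2$.
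- At level 0, the agent treats the other coordinate $y$ as a hidden bit that flips with probability $\sigma^2$. Independently, its own next coordinate has mean $\sigma y$. The reward is $-(a-y)^2$.

Let $m(b)$ be the mean of $\operatorname{sgn}c$ under $q(b)$, or the mean of $y$ at level 0. Note that

$$|m(b)-m(b')|\le2\|q(b)-q(b')\|. \tag{1}$$

Agents are myopic, so the value of action $a$ is $Q(a)=-(a-m)^2$, up to a term independent of $a$. With probability $p$ an agent acts uniformly at random. Otherwise it chooses $a$ with probability proportional to $(Q(a)-\max Q+0.4\zeta)_+$. This is exact maximization except near ties. For small $\sigma$ the problem is noisy, with $H=1$, $\eta=\sigma^2/4$, and $\beta$ independent of $\sigma$.

Let $\psi(m)$ and $g(m)$ be the means of $\operatorname{sgn}a$ and $h(a)$ when the agent does not act at random. The best action changes at $m=0,\pm0.2,\pm0.4$, and at each of these points the two competing values separate with slope $0.4$. The actions $\pm2$ are never near optimal. Hence $\psi$ and $g$ are odd and Lipschitz, and:

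- $\psi(m)=\operatorname{sgn}m$ for $|m|\ge\zeta$.
- $g$ vanishes unless $0.2-\zeta<|m|<0.4+\zeta$, where it has the sign of $m$. Near $|m|=0.3$ we have $|g|=1$.
- $|g|=z/(z+\zeta)$ when $z=0.4+\zeta-|m|$ lies in $[0,\zeta]$.

Updates do not depend on the agent's own action or on the old value of its own coordinate. From now on, a word is therefore a sequence of observations in $\{-1,0,1\}$. If an agent's next coordinate has mean $z$, the likelihood of observation $v$ is proportional to $1+\lambda vz$, where $\lambda=(1-3p)/(1-p)$.

## 6. Memory of Nested Beliefs

**Definition 2.** *A belief $b\in B_k$ is* $\delta$-slow *if $\tau_k\le\exp(\delta^{-1/2})$ and the function $m(w)=m(bw)$ satisfies the following, for all words $w$ and observations $u$:*

1. *$m(-w)=-m(w)$.*
2. *$|m(wu)-m(w)|\le10\delta$.*
3. *$u\,(m(wu)-m(w))\ge\delta$ whenever $u\ne0$ and $|m(w)|\le1/2$.*

By these conditions, a word of at least $1/\delta$ ones has $m\ge1/2-10\delta$.

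**Proposition 4 (Exponentiation).** *There is $\delta_*>0$, independent of $k$ and $\sigma$, with the following property. If some $b\in B_k$ is $\delta$-slow and $\delta\le\delta_*$, then some $b'\in B_{k+1}$ is $\delta'$-slow, with $0<\delta'\le e^{-0.08/\delta}$.*

We prove this in the next two subsections. Fix $b$, write $\tau=\tau_k$, and regard $m$, $\psi$ and $g$ as functions of the word $w$. All asymptotic statements refer to $\delta\to0$, uniformly in $k$, $\sigma$ and $b$. By Proposition 2 and Eq. 1,

$$|m(w)-m(w')|\le4e^{-r/\tau}\quad\text{if $w$ and $w'$ share their last $r$ letters.}\tag{2}$$

Consider a level $k+1$ agent whose belief is supported on models $bw$. According to its frame, the other's next observation has law $\Lambda_{\operatorname{sgn}c}$, where $\Lambda_\pm$ gives probability at least $1-3p$ to $\pm1$ and at least $p$ to each letter.

Let $P$ be the Markov kernel on words that draws $c\sim\pi_k(\cdot|bw)$ and appends a letter from $\Lambda_{\operatorname{sgn}c}$. Let $P'$ append a letter from $\Lambda_{\operatorname{sgn}m}$. On observing $v$, the level $k+1$ agent weights $c$ by $1+\lambda\kappa vh(c)$. Up to normalization, its distribution over words is therefore updated by the kernel

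$$K_v=P+\kappa'v\,gP',\qquad\kappa'=(1-p)\lambda\kappa.\tag{3}$$

Random actions contribute nothing to the second term, because $h$ sums to zero over the actions of each sign.

### 6.1 The Other Agent Left Unobserved

We first study $P$. Call $\{|m|<\zeta\}$ the *middle*, and define

$$d=\frac{0.4+\zeta-|m|}{\delta},\qquad U=\big(e^{\min(d,\,0.3/\delta)}-1\big)_+,\qquad V=\max(1,e^d).$$

The depth $d$ measures how far the agent has wavered. It changes by at most 10 per step, and exceeds $0.4/\delta$ in the middle. For small $\delta$, the description of $g$ gives

$$|g|\le\frac\delta\zeta U\le U,\qquad |g|V\le2U,\qquad |g|\ge\frac{\delta d}{2\zeta}\ \text{ when }0<d\le11.\tag{4}$$

Set

$$n=\lceil e^{0.01/\delta}\rceil,\qquad\alpha_r=2^{-r}+e^{-0.08/\delta},\qquad\rho=\inf_wP^n|g|(w).$$

Note that $\sum_{r\le2n}\alpha_r\le2.1$. The next lemma says that the agent is heard at a tiny and nearly constant rate $\rho$, and that deep wavering is much rarer still.

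**Lemma 1.**

(a) *$P^rU\le\alpha_rV$ for $0\le r\le2n$.*

(b) *$0<\rho\le2e^{-0.08/\delta}$, and $\rho\le P^r|g|\le1.1\rho$ for all $r\ge n$.*

(c) *$P^{2n}U\le3\rho/\delta$.*

*Proof.* (a) If $\zeta\le|m|\le1/2$, then $d$ falls by at least 1 with probability at least $1-4p$. If $|m|>1/2$, the next value of $d$ is at most $-0.09/\delta$. Since $e^{-1}+4pe^{10}<1/2$, outside the middle we have

$$Pe^d\le\tfrac12e^d+e^{-0.09/\delta}.$$

Let $t_*$ be the first time in the middle, and $d_r$ the depth at time $r$. Iterating gives

$$\mathbb E[e^{d_r};\,t_*\ge r]\le2^{-r}e^{d_0}+2e^{-0.09/\delta}.\tag{5}$$

On $\{t_*=r\}$ we have $d_r>0.4/\delta$. Summing over $r$ yields

$$\Pr(t_*\le2n)\le3e^{-0.4/\delta}V.\tag{6}$$

Part (a) follows by using $U\le e^d$ on $\{t_*\ge r\}$, and $U\le e^{0.3/\delta}$ otherwise.

(b) A long word of ones has $V=1$. Part (a) and Eq. 4 then give $\rho\le\alpha_n\le2e^{-0.08/\delta}$.

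For a lower bound, start from any word, and append $1$ when $m<0.3$ and $-1$ otherwise. Comparing with long constant words in Eq. 2 shows that $m$ crosses $0.3$ within $\lceil10\tau\rceil$ steps. It then stays within $10\delta$ of $0.3$, where $|g|=1$. Thus

$$\rho\ge p^{\lceil10\tau\rceil}\ge\exp(-e^{o(1/\delta)}).$$

Call a quantity *negligible* if it is at most $\exp(-e^{c/\delta})$ for a constant $c>0$. A negligible quantity is $o(\rho)$, even after multiplication by $e^{1/\delta}$.

We now couple two copies of the chain started from arbitrary words. Negating a word preserves the law of the subsequent values of $|m|$, so we may negate either copy when convenient. The coupling makes repeated attempts, each with two phases.

In the first phase, the copies run independently for $\lceil2\zeta/\delta\rceil$ steps. With probability at least $p^{2\lceil2\zeta/\delta\rceil}$, each appends only the sign that its $m$ had at the start of the phase, taking $1$ if $m=0$. Both then have $|m|\ge2\zeta$. We negate one if their signs differ.

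In the second phase, we couple the next letters maximally for $W=\lceil e^{0.001/\delta}\rceil$ steps. Outside the middle, the law of the next letter depends only on $\operatorname{sgn}m$. The letters therefore agree until a copy enters the middle. After a favorable first phase, Eq. 6 bounds the probability of this by $6e^{-\zeta/\delta}$. By Eq. 5, both copies also finish with $d\le0$, except with probability $o(1)$.

Since $4\zeta\ln(1/p)<0.0006$, each attempt has probability at least $e^{-0.001/\delta}$ of ending with $W$ common letters and with $d\le0$ in both copies. At least $e^{0.008/\delta}$ attempts fit into $n$ steps, so the probability that all fail is negligible.

After a success, we continue to couple maximally. By Eq. 2, the probability of any later disagreement is $O(\tau e^{-W/\tau})$, which is negligible. Without a disagreement, the difference between the values of $|g|$ is negligible too. Hence $P^n|g|\le1.1\rho$ everywhere. The bounds for $r>n$ follow by averaging.

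(c) By the coupling argument, the chain visits $\{d\le0\}$ between times $n$ and $2n$, except with negligible probability. If it does so and $d_{2n}>1$, then $1<d_{2n-r}\le11$ for some $0\le r\le n$.

By Eq. 4 and part (b), each of these events has probability at most $2.2\zeta\rho/\delta$. Given such an event, part (a) bounds the expected final value of $U$ by $e^{11}\alpha_r$. On $\{0<d\le1\}$ we have $U\le2d\le4\zeta|g|/\delta$. Adding the contributions,

$$P^{2n}U\le o(\rho)+\frac{2.2\zeta\rho}{\delta}\,\big(2+2.1e^{11}\big)\le\frac{3\rho}\delta.\qquad\square$$

### 6.2 Conditioning on Observations

The observer's posterior could conceivably concentrate on the rare paths along which the other agent wavers. We show that no observation sequence can make it do so.

Let $v_1=\dots=v_{2n}=0$, and let the later observations be arbitrary. Let $\Gamma_t$ be the measure obtained by applying $K_{v_1}\cdots K_{v_t}$ to the point mass at the empty word. Let $\mu_t$ be its normalization. We write $\mu\phi$ for $\int\phi\,d\mu$.

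**Lemma 2.** *For all $t\ge2n$, we have $\mu_tU\le4\rho/\delta$ and $0.9\rho\le\mu_t|g|\le1.2\rho$.*

*Proof.* We use induction on $t$. Telescoping Eq. 3 gives, for any bounded $\phi$,

$$\Gamma_t\phi=\Gamma_{t-2n}P^{2n}\phi+\kappa'\sum_{r=0}^{2n-1}v_{t-r}\,\Gamma_{t-r-1}\big(gP'P^r\phi\big).\tag{7}$$

Every nonzero term of the sum has $t-r-1\ge2n$, so the induction hypothesis applies to it. For the same reason, each of the last $2n$ steps multiplies the total mass by $1+O(\rho)$. Since $n\rho=o(1)$, all the measures in Eq. 7 have the same mass up to a factor $1+o(1)$.

By Lemma 1(a) and Eq. 4,

$$|g|\,P'P^rU\le e^{10}\alpha_r|g|V\le2e^{10}\alpha_rU.$$

The coefficients $2e^{10}\alpha_r$ sum to less than $10^5$. Taking $\phi=U$ and using Lemma 1(c),

$$\mu_tU\le(1+o(1))(3+4\cdot10^5\kappa)\,\rho/\delta\le4\rho/\delta.$$

Now take $\phi=|g|\le\delta U/\zeta$. After normalization, the sum in Eq. 7 contributes at most

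$$(1+o(1))\cdot4\cdot10^5\kappa\rho/\zeta=(0.04+o(1))\rho$$

in absolute value. Lemma 1(b), applied to the first term, completes the induction. □

*Proof of Proposition 4.* Start with a level $k+1$ belief that is certain of the model $b$, and let $b'$ be its update by $2n$ blanks. Then

$$m(b'v_{2n+1}\cdots v_t)=(1-p)\,\mu_t\psi.$$

This is odd in the observations, because negating all words turns $K_v$ into $K_{-v}$.

We have $gP'\psi=|g|$. Hence Eq. 3, with $v=v_{t+1}$, gives

$$\mu_{t+1}\psi-\mu_t\psi=\frac{\mu_t(P\psi-\psi)+\kappa'v\,\big(\mu_t|g|-\mu_t\psi\cdot\mu_tg\big)}{1+\kappa'v\,\mu_tg}.$$

The function $P\psi-\psi$ vanishes unless $|m|<2\zeta$, and there $U=e^{0.3/\delta}-1$. Lemma 2 therefore gives $\mu_t(P\psi-\psi)=o(\rho)$. It also shows that the denominator is $1+o(1)$.

The factor multiplying $\kappa'v$ always lies in $[0,2.4\rho]$. When $(1-p)|\mu_t\psi|\le1/2$, it is at least $0.44\rho$. Thus the second and third conditions of Definition 2 hold with

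$$\delta'=\kappa'\rho/3\le e^{-0.08/\delta}.$$

Finally, $\ln\tau_{k+1}=\tau_k^4\le\exp(4\delta^{-1/2})\le e^{0.04/\delta}\le(\delta')^{-1/2}$. □

### 6.3 Iterating Over the Levels

At level 0, observation $u$ changes $m$ to

$$(1-2\sigma^2)\,\frac{m+\lambda\sigma u}{1+\lambda\sigma um}=m+\lambda\sigma u(1-m^2)+O(\sigma^2).$$

Also $\tau_0=32\beta/\sigma^2$. For small $\sigma$, the uniform belief is therefore $\delta_0$-slow with $\delta_0=\sigma/2$. We fix such a $\sigma$ with $\delta_0\le\min(\delta_*,10^{-3})$. This completes the description of the problem, which does not depend on $l$.

Proposition 4 now gives a $\delta_k$-slow belief $b_k$ at every level. The numbers $z_k=1/(1000\delta_k)$ satisfy $z_0\ge1$ and $z_{k+1}\ge e^{80z_k}/1000\ge e^{z_k}$. Hence $\delta_l\le1/(1000\,\mathrm{tow}(l))$.

Let $b^+$ be the update of $b_l$ by $\lceil1/\delta_l\rceil$ ones, and let $b^-$ be its update by as many minus ones. Then $m(b^+)=-m(b^-)\ge0.49$. Each further observation changes $m$ by at most $10\delta_l$, which proves the following.

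**Proposition 5 (Long Memory).** *In the echo problem at level $l$, every word $w$ of length at most $5\,\mathrm{tow}(l)$ satisfies $m(b^+w)\ge0.4$ and $m(b^-w)\le-0.4$.*

The tower is not hidden in the prior $b_l$. By Proposition 2, sufficiently long runs of ones and of minus ones turn any prior into two beliefs with the same property.

Proposition 5 also limits methods that do not sample. A deterministic filter with at most $\mathrm{tow}(l)$ internal states, started at $b^+$ and given $-1$ repeatedly, visits by time $\mathrm{tow}(l)$ every state it will ever visit. The exact $m$ is at least $0.4$ until then, and eventually stays below $-0.4$. By Eq. 1, the filter errs by at least $0.2$ at some time.

## 7. Performance of the I-PF on the Echo Problem

Our first lower bound uses the familiar coalescence of ancestral lines under resampling.

**Proposition 6.** *Let $l\ge1$ and $N\le\mathrm{tow}(l)$. After $5N$ blanks, the error of the I-PF exceeds $1/20$ for at least one of the priors $b^+$, $b^-$ and $(b^++b^-)/2$. This holds for any sample sizes at the lower levels, and also if those levels are updated exactly. In particular, $N^*(l)>\mathrm{tow}(l)$.*

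*Proof.* Let $\tilde m$ be the filter's estimate of $m$ at time $5N$. Suppose all three errors are at most $1/20$. By Eq. 1, $\mathbb E|\tilde m-m|\le0.1$ in each case. By Proposition 5, $\mathbb E\tilde m\ge0.3$ from $b^+$, and $\mathbb E\tilde m\le-0.3$ from $b^-$.

A blank has the same likelihood for every particle. Each new top level particle therefore selects its parent uniformly and independently. Along an ancestral line, the particle evolves by a kernel that does not depend on the rest of the population.

Start from the mixture. For a final particle $\nu$, let $\chi_\nu=\pm1$ record the component from which its initial ancestor was drawn. Let $X_\nu$ be the mean of $\operatorname{sgn}c$ under its model of the other agent, so that $\tilde m$ is the average of the $X_\nu$. Given $\chi_\nu$, the particle has the law it would have in a run from the corresponding prior $b^\pm$. Hence $\mathbb E[\chi_\nu X_\nu]\ge0.3$.

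Choose $\nu$ and $\nu'$ uniformly and independently. They have different initial ancestors with probability at most $(1-1/N)^{5N}\le e^{-5}$. Therefore

$$\mathbb E|\tilde m|\ge\mathbb E[\chi_{\nu'}X_\nu]\ge0.3-2e^{-5}>0.1.$$

The exact $m$ is 0 by symmetry, which is a contradiction. □

A long run of blanks is improbable. The next result shows that a tower is needed whatever the agent observes.

**Proposition 7.** *Let $l$ be sufficiently large and $N\le\mathrm{tow}(l-2)$. For every observation sequence of length $t=\lfloor\mathrm{tow}(l)\rfloor$, the error at time $t$ exceeds $1/6$ for at least one of the priors $b^+$ and $b^-$.*

*Proof.* We couple the runs from the two priors. One step, including its recursive calls, makes at most $M=2(3N)^l$ random draws.

Fix an action and a state. Call a step *plain* if every action and state drawn in it takes these values, and every resampled particle corresponds to $u=1$. Whatever the past, a step is plain with probability at least $\eta^M$. Let

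$$r=\lceil\tau_0\ln(400\tau_0M\beta^l)\rceil.$$

Run the filters independently in blocks of $r$ steps, until one block is plain in both. For a constant $C'$,

$$Mr\le(3N)^{C'l}=o(\mathrm{tow}(l-1)).$$

Thus at least $5\eta^{-2Mr}$ blocks fit before time $t$, and such a block occurs with probability at least $0.99$.

After that block, corresponding particles in the two trees have the same physical state at every level. Corresponding level 0 beliefs have received the same last $r$ updates. Whenever this holds with $r'\ge r$ common updates, Proposition 2 and Definition 1 show that corresponding action laws differ by at most $2\beta^le^{-r'/\tau_0}$.

We now couple corresponding action draws maximally. If they all agree, the state draws and resampling can be made identical, and the property persists with $r'+1$ common updates. The probability of any later disagreement is at most

$$\sum_{r'\ge r}2M\beta^le^{-r'/\tau_0}\le0.01.$$

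Without a disagreement, the final predictions differ by at most $0.01$. The two expected estimates of $m$ therefore differ by at most $0.06$, while the exact values differ by at least $0.8$. One estimate has expected error at least $0.37$, and Eq. 1 completes the proof. □

## 8. Discussion

We determined how the number of particles needed to track a nested belief indefinitely grows with the nesting level. For noisy I-POMDPs it is always finite, and in the worst case it is a tower of height $l+O(1)$. Neither a large state space nor a long planning horizon is responsible. The echo problem has four states and myopic agents, and above level 0 its next state does not depend on the current one. The memory is held in the agents' beliefs.

Doshi and Gmytrasiewicz (2009) suggested saving computation by assigning fewer particles to deeper levels. Proposition 6 shows that no such allocation removes the tower, because the top level alone requires it.

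The lower bound is a worst case result with extreme constants, and it does not predict the behavior of the I-PF on the usual test problems. It uses two features that the upper bound does not need. The first is that the agents have different transition functions, as the I-POMDP framework permits. An agent that knew about its own echo would discount it. The second is that the choice rule is exactly constant away from ties, which makes a confident agent silent. We do not know whether a fixed problem can require a tower when the agents share one transition function, or when they use the logit rule.
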